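# Conditions for Efficiency of the Normal Likelihood among Affine Invariant Procedures in High-Dimensional Multivariate Linear Regression Models with Nonnormal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information criteria built from the normal likelihood are known to keep their consistency properties under nonnormal errors. We ask whether a procedure that knows the true error density can do better. The errors are an unknown linear transform of i.i.d. components whose density $f$ has twelve moments and a normal convolution factor. The number of explanatory variables is fixed, the design has bounded fourth moments, and the coefficients are local and generically oriented. For every such $f$, we prove that there is a constant $c_*<1$ with the following property. If the ratio of the dimension to the sample size tends to $c_0\in(c_*,1)$, then the likelihood ratio of the maximal affine invariant is asymptotically the one derived under normality. Hence, no affine invariant procedure gains from knowing $f$. For one explanatory variable, the normal-theory likelihood ratio test is then asymptotically the most powerful invariant test. For orthogonal designs with orthogonal effects of equal known size, an information criterion with an explicit penalty is an asymptotically best invariant selection rule. The condition on $c_0$ cannot be dropped: for nonnormal $f$ and small $c_0$, an invariant test recovers almost all of the classical Fisher information gain.

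**Key words:** Adaptation, Affine invariance, High-dimensional asymptotic framework, Independent components, Information criterion, Local asymptotic normality, Nonnormality, Variable selection.

## 1. Introduction

A multivariate linear regression model is usually fitted with the normal likelihood, whether or not the errors are believed to be normal. Let $Y$ be an $n\times p$ matrix of responses, and let $X$ be a nonstochastic $n\times k$ matrix of rank $k$ with $X'1_n=0$. For $j\subseteq\{1,\ldots,k\}$, let $k_j$ be the size of $j$ and $P_j$ the projection onto the corresponding columns of $X$. Put $J_n=1_n1_n'/n$. Apart from a constant, a log-likelihood-based information criterion with penalty $m(j)$ is

$$\mathrm{IC}_m(j)=n\log|\hat\Sigma_j|+m(j),\qquad \hat\Sigma_j=\frac1nY'(I_n-J_n-P_j)Y. \tag{1}$$

We suppose that the data are in fact generated by

$$Y=1_n\mu'+X\Theta+\mathcal EA, \tag{2}$$

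where $A$ is an unknown nonsingular matrix and the entries of $\mathcal E$ are i.i.d. with a standardized density $f$. Two asymptotic frameworks are relevant:

- Large-sample (LS) framework: $n\to\infty$ with $p$ fixed.
- High-dimensional (HD) framework: $n,p\to\infty$ with $p/n\to c_0\in(0,1)$.

Yanagihara *et al.* (2015) gave conditions for the consistency of (1) in the HD framework under normality. Yanagihara (2013) showed that essentially the same conditions suffice without normality. Bai *et al.* (2018, 2023) allowed $k$ to grow, and Pan and Zhou (2011) obtained the null limit of Hotelling's statistic for nonnormal components. These results show that normal-theory procedures remain valid. They do not say how much is lost by using the wrong likelihood.

In the LS framework, the loss is measured by the Fisher information $\mathcal I(f)=\int (f')^2/f$, which exceeds 1 for every nonnormal $f$. It can be recovered by adaptive or rank-based methods (Stone, 1975; Bickel, 1982; Nordhausen *et al.*, 2009).

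The purpose of this paper is to show that the loss can vanish in the HD framework. We consider all affine invariant procedures, including those that use $f$. This class contains (1), and also any criterion based on the true likelihood maximized over $(\mu,\Theta,A)$. We assume that $f$ has twelve moments and a normal convolution factor, that $k$ is fixed, and that the design has bounded fourth moments. The coefficients are generically oriented, with noncentrality of order $\sqrt p$, which is the order at which selection probabilities have nondegenerate limits. Under these assumptions, stated precisely in Section 2, we prove two results.

- If $f$ is nonnormal, $k=1$, and $c_0$ is small, an invariant test recovers almost all of the factor $\mathcal I(f)$ (Theorem 1).
- For every $f$, there is $c_*<1$ such that, for $c_0\in(c_*,1)$, the invariant likelihood ratio is asymptotically the normal-theory one (Theorem 3). The gain from knowing $f$ is then exactly zero, however large $\mathcal I(f)$ is.

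Several earlier works are related. Bean *et al.* (2013) found that the true likelihood does not give the best M-estimator when there are many regressors and a single response. Auddy and Yuan (2023) showed that $A$ cannot be estimated consistently when $p$ is proportional to $n$. That alone does not rule out a gain, as Theorem 1 shows. Székely *et al.* (2024) used a second moment calculation to study the detection of one nonnormal direction, whereas here all $p$ directions are nonnormal. Barbier *et al.* (2024) predicted, on numerical and mean-field grounds, a phase of matrix denoising in which the law of the factors is irrelevant.

Our proof treats the columns of $\mathcal E$ in blocks. Affine invariance allows us to project one block away from all the others, which makes its columns nearly normal when $c_0$ is close to 1. An entropy inequality then shows that the block can be replaced by a normal one, at a precision of $e^{o(n^2)}$. Finally, the exchangeability argument behind Lemma 7 of Yanagihara (2013) turns this coarse statement into one about the likelihood ratio.

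Section 2 gives the notation and assumptions, and Section 3 the lemmas. Sections 4 and 5 treat small and large $c_0$, respectively. Section 6 evaluates a bound on $c_*$, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The standard normal law in any dimension is $\gamma$. In one dimension, its density, distribution function, and upper $\alpha$ point are $\phi$, $\Phi$, and $z_\alpha$. For a random vector or matrix $x$, $\mathrm{KL}(x)$ is the relative entropy of its law with respect to $\gamma$, and $\mathcal W_1(x)\le\mathcal W_2(x)$ are its Wasserstein distances from $\gamma$. The matrix $O$ is always Haar orthogonal and independent of everything else. We write $E[\,\cdot\,;\mathcal M]$ for the expectation restricted to an event $\mathcal M$.

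For a standardized variable $\eta$, an independent $g\sim N(0,1)$, and $0<t<1$, put

$$\xi_t=\sqrt t\,\eta+\sqrt{1-t}\,g,\qquad \chi(t)=\int f_t^2/\phi-1\in[0,\infty],$$

where $f_t$ is the density of $\xi_t$. Let $Q=X(X'X)^{-1/2}$ have rows $q_i'$, and let $\Delta=(X'X)^{1/2}\Theta A^{-1}$ have columns $\Delta_a$. All limits are taken in the HD framework, under the following assumptions.

**A1.** The entries of $\mathcal E$ are i.i.d. copies of $\varepsilon=\xi_\theta$, where $\theta\in(0,1)$ and the law of $\eta$ are fixed, and $E[\eta^{12}]<\infty$.

**A2.** $k$ is fixed, and $\sum_i\|q_i\|^4=O(n^{-1})$.

**A3.** $\Delta\Delta'/\sqrt p\to\Omega$ and $\max_a\|\Delta_a\|\to0$. If $\eta$ is not symmetric, then also $\|\Delta1_p\|^2=o(p)$.

Assumption A1 covers all finite normal mixtures and the skew-normal laws. Assumption A2 holds if $X'X/n$ has a positive definite limit and the rows of $X$ have a bounded average fourth moment. In A3, $\Delta\Delta'$ is the usual noncentrality matrix. The other two conditions in A3 hold with probability tending to 1 if $\Delta$ is replaced by $\Delta O$, so they exclude only exceptional orientations.

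A possibly randomized procedure is called *invariant* if it is unchanged by $Y\mapsto YC+1_nv'$ for every nonsingular $C$ and every $v$. A maximal invariant is the projection $W$ onto the column space of $(I_n-J_n)Y$. This is also the column space of $(I_n-J_n)\mathcal E+Q\Delta$, so the law $\mathsf P_\Delta$ of $W$ depends on the parameters only through $\Delta$.

The law $\mathsf P_\Delta$ is unchanged when the columns of $\Delta$ are permuted. For symmetric $\eta$, it is also unchanged when their signs are altered, and some choice of signs gives $\|\Delta1_p\|^2\le\|\Delta\|^2$. Hence, we may always assume $\|\Delta1_p\|^2=o(p)$.

Normal-theory procedures are based on

$$T=(nQ'WQ-pI_k)/\sqrt p .$$

Let $Z$ be the symmetric $k\times k$ normal matrix for which $\mathrm{tr}(CZ)\sim N(0,2\,\mathrm{tr}\,C^2)$ for every symmetric $C$.

## 3. Preliminaries

We use the following published results.

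**R1.** $\mathcal W_2(x)^2\le2\,\mathrm{KL}(x)$ (Talagrand, 1996).

**R2.** Let $x$ have finite second moments, and let $x_t=e^{-t}x+(1-e^{-2t})^{1/2}g$, with $g\sim\gamma$ independent of $x$, have density $L_t$ with respect to $\gamma$. Then $-\frac{d}{dt}\mathrm{KL}(x_t)=\int\|\nabla L_t\|^2/L_t\,d\gamma\ge2\,\mathrm{KL}(x_t)$ for $t>0$ (Bakry *et al.*, 2014, chap. 5).

**R3.** For the uniform law on the unit sphere in $\mathbb R^{D+1}$ and smooth $h>0$, we have $\int h\log h-\int h\,\log\int h\le(2D)^{-1}\int\|\nabla h\|^2/h$ (Bakry *et al.*, 2014, sec. 5.7).

**R4.** If a centered $x$ has a Stein kernel $\mathcal K$, i.e., $E[x'\nabla\varphi(x)]=E[\mathrm{tr}\{\mathcal K(x)\nabla^2\varphi(x)\}]$ for smooth test functions $\varphi$, then $\mathcal W_2(x)^2\le E\|\mathcal K(x)-I\|^2$ (Ledoux *et al.*, 2015, prop. 3.1).

**R5.** The following concentration bounds hold (Talagrand, 1995; Ledoux, 2001).

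- (a) Under $\gamma$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- (b) Under a product law on $M$ coordinates, the Hamming distance to a set of probability at least $1/2$ exceeds $t$ with probability at most $2e^{-t^2/M}$.
- (c) A convex 1-Lipschitz function of independent variables bounded by $L$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16L^2)}$.

**R6.** $\|(B'B)^{1/2}-(C'C)^{1/2}\|\le\sqrt2\,\|B-C\|$ (Araki & Yamagami, 1981).

**R7.** For a uniform permutation $\pi$ of $\{1,\ldots,p\}$ and nonnegative $h_a$, we have $E\prod_ah_a(\pi(a))\le\prod_a\{p^{-1}\sum_bh_a(b)^2\}^{1/2}$ (Carlen *et al.*, 2006).

The first lemma is a quantitative form of the calculation in Lemma 7 of Yanagihara (2013). The second gives the likelihood ratio that would apply if a normal component of the errors were observed. They are proved in Appendices A and B.

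**Lemma 1** *Under A2, let $D$ be a fixed symmetric $n\times n$ matrix and $\Pi$ a uniform permutation matrix. Then, with $C$ independent of $n$ and $D$,*
$$E\|Q'\Pi'D\Pi Q-n^{-1}\mathrm{tr}(D)I_k\|^2\le C\|D\|^2/n^2 .$$

**Lemma 2** *Suppose that A3 holds with $\|\Delta1_p\|^2=o(p)$. Let $\sigma>0$, let $G$ be $n\times p$ standard normal, and let $\Delta^\pi$ be $\Delta$ with its columns permuted by $\pi$. Put*
$$S=\frac{Q'GG'Q-pI_k}{\sqrt p},\qquad \Lambda=\frac1{p!}\sum_\pi\exp\Big\{\frac{\mathrm{tr}(G'Q\Delta^\pi)}{\sigma}-\frac{\|\Delta\|^2}{2\sigma^2}\Big\},$$
*and $\ell(S)=\exp\{\mathrm{tr}(\Omega S)/(2\sigma^2)-\mathrm{tr}\,\Omega^2/(4\sigma^4)\}$. Then $E[\Lambda^2]\to\exp\{\mathrm{tr}\,\Omega^2/(2\sigma^4)\}$, and*
$$\lim_{K\to\infty}\limsup_{n\to\infty}E[(\Lambda-\min\{\ell(S),K\})^2]=0 .$$

The next three lemmas concern exponentially small probabilities (Appendices C, D, and E).

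**Lemma 3** *Let $h$ consist of at most $M$ independent copies of $\eta$, and let $g$ be an independent standard normal vector. Put $\mathcal M=\{\sum_ih_i^6\le2ME[\eta^6]\}$. For each $\delta>0$, there are $\kappa>0$ and $M_0$ such that every 1-Lipschitz $u=u(h,g)$ satisfies*
$$P(|u-E[u]|>\delta\sqrt M,\ \mathcal M)\le e^{-\kappa M}\qquad(M\ge M_0).$$

**Lemma 4** *Let $0<\vartheta<1$, $\lambda=\{\vartheta/(2-2\vartheta)\}^{1/2}$, and $\tilde g\sim\gamma$. Let $\varphi$ take values in $[0,1]$, with $0<E[\varphi(\tilde g)]\le e^{-s^2}$ and $s\ge2$. Put*
$$u(x)=\{-\log E[\varphi(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,\tilde g)]\}^{1/2}.$$

(*i*) *For every random vector $x$, $E[u(x)]\ge s/2-\lambda\mathcal W_1(x)$.*

(*ii*) *In the setting of Lemma 3, let $x$ be a 1-Lipschitz function of $(h,g)$, independent of $\tilde g$. If $s^2\ge\nu M$ and $E[u(x)]\ge s/4$, then*
$$E[\varphi(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,\tilde g);\mathcal M]\le e^{-\kappa M}\qquad(M\ge M_0),$$
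*where $\kappa>0$ and $M_0$ depend only on $\nu>0$, $\vartheta$, and $\eta$.*

Let $\mathcal U$ be the class of $n\times N$ matrices $U$ with orthonormal columns such that $\sum_i\{(UU')_{ii}\}^3\le2N^3/n^2$.

**Lemma 5** *Let $N/n\to\beta\in(0,1)$. Let $F$ be an $n\times(n-1-N)$ matrix with independent entries, each column consisting either of copies of $\xi_\theta$ or of standard normal variables. Let $\mathcal M$ be the event in Lemma 3, with $M=n^2$, for the $\eta$-variables in $F$. If $U$ is an orthonormal basis of the orthogonal complement of the columns of $(1_n,F)$, then $P(U\notin\mathcal U,\ \mathcal M)\le e^{-\kappa n^2}$ for some $\kappa>0$ and all large $n$.*

The last three lemmas are the core of the argument (Appendices F, G, and H). For an $N$-dimensional random vector $x$, put
$$w(x,d)=\mathcal W_1\big((x,G_d)O\big),$$
where $G_d$ is an independent $N\times d$ standard normal matrix. This measures how well $d$ normal columns conceal $x$. Lemma 6 is proved by the conditional second moment method (see, e.g., Perry *et al.*, 2018).

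**Lemma 6** *Let $0<\theta_1<1$, let $\xi$ be a vector of $n$ independent copies of $\xi_{\theta_1}$, and let $d/n$ have a positive finite limit.*

(*i*) *For each $\rho>0$, there is $\beta_0=\beta_0(\eta,\theta_1,\rho)\in(0,1]$ such that $\sup_{U\in\mathcal U}w(U'\xi,d)\to0$ whenever $N/n\to\beta\in(0,\beta_0)$ and $d\ge\rho N$.*

(*ii*) *If $\lim d/n>1.1\chi(\theta_1)$, then $w(\xi,d)\to0$.*

The matrix $\mathcal E$ has no normal columns. The next lemma shows that normal noise spread over all the entries can take their place. Comparing two perturbations through a differential inequality is an idea familiar from Aizenman and Grimmett (1991).

**Lemma 7** *Let $B$ be an $N\times r$ random matrix with $E\|B\|^2=Nr$. With independent standard normal matrices $G_l$ ($N\times l$) and $\tilde G$, put*
$$B_{l,t}=e^{-t}(B,G_l)O+(1-e^{-2t})^{1/2}\tilde G,\qquad t_d=\sum_{l=0}^{d-1}\frac1{2(r+l)} .$$
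*Then, for every $a>0$,*
$$\mathrm{KL}(B_{0,t_d+2a})\le\{\mathcal W_2(B_{d,0})^2+2Nt_d\}/(8a^2).$$

**Lemma 8** *Let $N/n$, $r/n$, and $d/n$ have positive finite limits, and let $0<\theta_2<\theta_1\lim r/(r+d)$. Let $\mathcal V$ be a class of $n\times N$ matrices with orthonormal columns such that $\sup_{U\in\mathcal V}w(U'\xi,d)\to0$, with $\xi$ as in Lemma 6. Let $\Xi$ be an $n\times r$ matrix of independent copies of $\xi_{\theta_2}$, and let $\mathcal M$ be the event in Lemma 3, with $M=nr$, for its $\eta$-variables.*

*For each $\nu>0$, there is $\kappa>0$ such that the following holds for all large $n$. If $U\in\mathcal V$, and if $\varphi:\mathbb R^{N\times r}\to[0,1]$ is invariant under right multiplication by orthogonal matrices, then*
$$\int\varphi\,d\gamma\le e^{-\nu n^2}\quad\Longrightarrow\quad E[\varphi(U'\Xi);\mathcal M]\le e^{-\kappa n^2}.$$

## 4. Inefficiency of the Normal Likelihood When $c_0$ Is Small

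In this section, A1–A3 hold, $\eta$ is nonnormal, $k=1$, and $\Omega=\tau>0$. Then $1<\mathcal I(f)\le1/(1-\theta)$. Write $\mathcal E=\sqrt\theta H+\sigma G$ with $\sigma^2=1-\theta$. Weighting the law of $(H,G)$ by $\Lambda$ of Lemma 2 shifts $\mathcal E$ by $Q\Delta^\pi$ with $\pi$ uniform. It therefore gives $W$ the law $\mathsf P_\Delta$.

First, we consider a statistic that uses $\mathcal E$ itself. Choose a bounded Lipschitz function $u$, odd if $f$ is symmetric, with $E[u(\varepsilon)]=0$ and $E[u(\varepsilon)^2]=1$. By approximating $-f'/f$ in $L^2(f)$, we can make the square of $\iota=E[u'(\varepsilon)]$ arbitrarily close to $\mathcal I(f)$. Apply $u$ entrywise, and put
$$S_u=(\|u(\mathcal E)'Q\|^2-p)/\sqrt p .$$
The pair $(S,S_u)$ is a normalized sum over i.i.d. columns, and $E[gu(\varepsilon)]=\sigma\iota$. By A2, the pair is asymptotically normal with variances 2 and covariance $2\sigma^2\iota^2$. Lemma 2 and Le Cam's third lemma (van der Vaart, 1998, chap. 6) give

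$$S_u\xrightarrow{d}N(0,2)\ \text{ if }\Delta=0,\qquad S_u\xrightarrow{d}N(\tau\iota^2,2)\ \text{ under the weighted law}. \tag{3}$$

Next, we recover $\mathcal E$ approximately from $W$. We need the following fact. If $a$ is a unit vector of any dimension, and the law of $\sum_la_l\varepsilon_l$ is close enough to $f$ in the Lévy metric, then $a$ is arbitrarily close to a coordinate vector, up to sign when $f$ is symmetric.

To see this, take a sequence of unit vectors for which the laws converge to $f$. Order the coordinates by size and pass to a coordinatewise limit $a$. Then
$$\varepsilon\overset{d}{=}\sum_la_l\varepsilon_l+(1-\|a\|^2)^{1/2}g .$$
If $\max|a_l|<1$, repeated substitution of this identity into itself and Lindeberg's theorem make $\varepsilon$ normal, a contradiction. Thus $a_1=\pm1$, and $a_1=-1$ requires symmetry.

For $\delta_0>0$, call an $n\times p$ matrix *admissible* if:

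- its columns lie in the range of $W$ and have norm $\sqrt n$;
- distinct columns have inner product at most $n/2$ in absolute value;
- the empirical distribution function of each column is uniformly within $\delta_0$ of the distribution function of $\varepsilon$.

Let $\Delta=0$ and let $c_0$ be small. With probability tending to 1, the following statements hold.

- The singular values of $\mathcal E/\sqrt n$ are within $2\sqrt{c_0}$ of 1, and $\|u(\mathcal E)\|_{\rm op}\le3\sqrt n$, by the Bai–Yin theorem (Bai & Silverstein, 2010, chap. 5).
- The mean of the rows of $\mathcal E$ has norm at most $2\sqrt{c_0}$.
- For the rows of $\mathcal E$, the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{c_0}$, with an absolute constant $C$ (Vershynin, 2018, sec. 8.3).
- The centered and normalized columns of $\mathcal E$ form an admissible matrix. This follows from the preceding bounds, the Dvoretzky–Kiefer–Wolfowitz inequality, and the uniform convergence of the column means and variances.

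On this event, any column of an admissible matrix is $(I_n-J_n)\mathcal Ea$ with $\|a\|=1+O(\sqrt{c_0})$. Moreover, the law of $\sum_la_l\varepsilon_l/\|a\|$ is close to $f$ when $\delta_0$ and $c_0$ are small. The column is therefore close to a column of $\mathcal E$, up to sign in the symmetric case. By the bound on the inner products, different columns correspond to different columns of $\mathcal E$. Hence, for any $\delta>0$, all sufficiently small $\delta_0$ and $c_0$ ensure that every admissible $\hat{\mathcal E}$ satisfies

$$\|\hat{\mathcal E}-\mathcal E\Pi_0\|\le\delta\sqrt{np}, \tag{4}$$

where $\Pi_0$ is a permutation matrix, signed if $f$ is symmetric.

Permute the rows at random, select an admissible $\hat{\mathcal E}$ measurably, and undo the permutation. Take $\hat{\mathcal E}=0$ if none exists. Let $\hat R$ be the matrix nearest to $u(\hat{\mathcal E})$ in the convex set $\{\|R\|_{\rm op}\le3\sqrt n\}$, and put
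$$\hat S=\{Q'\hat R\hat R'Q-n^{-1}\mathrm{tr}(\hat R\hat R')\}/\sqrt p .$$
This statistic is invariant. When $\Delta=0$, the law of $D=\hat R\hat R'-u(\mathcal E)u(\mathcal E)'$ is unchanged by conjugation with a permutation matrix. By (4), $\|D\|\le C_u\delta n\sqrt p$ with probability tending to 1. Lemma 1 then yields
$$\limsup P(|\hat S-S_u|>\sqrt\delta)\le C\delta .$$
Under the weighted law, this probability is at most $C\sqrt\delta$ in the limit, by the Cauchy–Schwarz inequality and the bound on $E[\Lambda^2]$. Combining these bounds with (3), and rejecting for large $\hat S$, we obtain the following theorem.

**Theorem 1** *Suppose that A1 and A2 hold, $k=1$, and $f$ is nonnormal. For all $\alpha\in(0,1)$, $\tau>0$, and $\delta>0$, there is $c_1>0$ with the following property. If $c_0\in(0,c_1)$, there is an invariant test of $\Theta=0$ with asymptotic size at most $\alpha$ and asymptotic power at least*
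$$\Phi\big(\tau\,\mathcal I(f)/\sqrt2-z_\alpha\big)-\delta$$
*against every sequence satisfying A3 with $\Omega=\tau$.*

## 5. Efficiency of the Normal Likelihood When $c_0$ Is Large

Throughout this section, A1 holds. Take constants $\theta<\theta_2<\theta_1<1$ and $\rho>0$ with $\theta_2(1+\rho)<\theta_1$, and write

$$\mathcal E=\sqrt{1-\sigma^2}\,\Xi+\sigma G,\qquad\sigma^2=1-\theta/\theta_2. \tag{5}$$

Here $\Xi$ consists of independent copies of $\xi_{\theta_2}$, and $G$ is an independent standard normal matrix. Put $M=(I_n-J_n)GG'(I_n-J_n)$. For $\Delta=0$, let $\mathsf P$ be the law of $(W,M)$, and let $\mathsf N$ be its law when $\Xi$ is standard normal.

We divide the columns into $R$ blocks whose sizes differ by at most one. For a block of size $r$, put $d=\lfloor\rho r\rfloor$. We consider two cases.

- **Case I:** $c_0>\max\{2/3,\,1-\beta_0/3\}$, where $\beta_0=\beta_0(\eta,\theta_1,\rho/3)$. Take $R=\lfloor c_0/(1-c_0)\rfloor$, $N=n-1-p+r$, and $\mathcal V=\mathcal U$. Then $1-c_0\le\lim r/n\le2(1-c_0)$. Hence $\lim N/n<\beta_0$, and $d\ge\rho N/3$ for large $n$.
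- **Case II:** $\rho c_0>1.1\chi(\theta_1)$. Take $R=1$, $N=n$, and $\mathcal V=\{I_n\}$.

In both cases, Lemma 6 shows that Lemma 8 applies to every block. Suitable $\rho$ and $\theta_2$ for Case II exist whenever $c_0>1.1\theta\chi(\theta_1)/(\theta_1-\theta)$. Thus, there is a constant $c_*$, depending only on $\eta$ and $\theta$, such that one of the cases is available for every $c_0\in(c_*,1)$, and

$$c_*<1,\qquad c_*\le1.1\inf_{\theta<\theta_1<1}\frac{\theta\,\chi(\theta_1)}{\theta_1-\theta}. \tag{6}$$

We first compare $\mathsf P$ with $\mathsf N$. Let $\mathcal A$ be an event for $(W,M)$ with $\mathsf N(\mathcal A)\le e^{-\nu n^2}$. Let $P^{(i)}$ be the law of all the variables when the first $i$ blocks of $\Xi$ are standard normal. Let $\mathcal M_l$ be the sixth moment event of Lemma 8 for block $l$, and put $\mathcal M_{>i}=\bigcap_{l>i}\mathcal M_l$. We show by downward induction that, for some $\nu_i>0$ and all large $n$,

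$$P^{(i)}(\mathcal A\cap\mathcal M_{>i})\le e^{-\nu_in^2}. \tag{7}$$

For $i=R$, this is the hypothesis. Assume (7) for $i$, and condition on the collection $\mathcal C$ of all variables outside block $i$. It has the same law under $P^{(i)}$ and $P^{(i-1)}$. In Case I, let $F$ consist of the columns of $\mathcal E$ outside block $i$, and take $U$ as in Lemma 5. In Case II, take $U=I_n$.

Given $\mathcal C$, the projection $W$ depends on block $i$ only through the column space of $\sqrt{1-\sigma^2}\,U'\Xi_i+\sigma U'G_i$. The matrix $M$ depends on it only through $G_iG_i'$. Both are unchanged when $U'\Xi_i$ and $G_i$ are multiplied on the right by the same orthogonal matrix. Hence,
$$\varphi(x)=P(\mathcal A\mid\mathcal C,\ U'\Xi_i=x)$$
has the invariance required in Lemma 8.

Under $P^{(i)}$, the matrix $U'\Xi_i$ is standard normal. By (7) and Markov's inequality, $\int\varphi\,d\gamma\le e^{-\nu_in^2/2}$ on $\mathcal M_{>i}$, except with probability $e^{-\nu_in^2/2}$. By Lemma 5, $U\in\mathcal V$ on $\mathcal M_{>i}$, except with probability $e^{-\kappa n^2}$. Outside these exceptions, Lemma 8 bounds $P^{(i-1)}(\mathcal A\cap\mathcal M_i\mid\mathcal C)$ by $e^{-\kappa'n^2}$. This proves (7) for $i-1$. Since $P^{(0)}(\mathcal M_{>0})\to1$, we have the following theorem.

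**Theorem 2** *Suppose that A1 holds and $c_0\in(c_*,1)$, and choose the constants in* (5) *as above. If $\mathsf N(\mathcal A_n)\le e^{-\nu n^2}$ for some $\nu>0$, then $\mathsf P(\mathcal A_n)\to0$.*

Next, we assume A2 and find the conditional law of $S=(Q'MQ-pI_k)/\sqrt p$ given $W$ under $\mathsf P$. Since $\Xi$ has a density, $L=d\mathsf P/d\mathsf N$ exists, and $\mathsf N(L>e^{\nu n^2})\le e^{-\nu n^2}$. By Theorem 2, $\mathsf P(L>e^{\nu_nn^2})\to0$ for some sequence $\nu_n\to0$. Let $\mathsf P'$ be $\mathsf P$ conditioned on $L\le e^{\nu_nn^2}$. Then $\mathsf P'$ is within $o(1)$ of $\mathsf P$ in total variation, and its relative entropy with respect to $\mathsf N$ is $o(n^2)$. Like $\mathsf P$ and $\mathsf N$, it is invariant under permutations of the observations.

Under $\mathsf N$, we can write $G=\sigma\mathcal E+\sqrt{1-\sigma^2}\,G^\circ$, with $G^\circ$ standard normal and independent of $\mathcal E$. Let $V$ be an orthonormal basis of the range of $W$. The polar decomposition of $(I_n-J_n)\mathcal E$ shows that, given $W$, the matrix $M$ has the law of $G^*G^{*\prime}$, where

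$$G^*=G^*(W,\zeta)=\sigma V(\Gamma'\Gamma)^{1/2}+\sqrt{1-\sigma^2}\,(I_n-J_n)G^\circ . \tag{8}$$

Here $\Gamma$ is $(n-1)\times p$, and $\zeta=(\Gamma,G^\circ)$ is standard normal and independent of $W$. By R6, $G^*$ is $\sqrt2$-Lipschitz in $\zeta$.

Weight this law of $(W,\zeta)$ by $(d\mathsf P'/d\mathsf N)(W,G^*G^{*\prime})$. By the chain rule, the resulting conditional law of $\zeta$ given $W$ has average relative entropy $o(n^2)$ with respect to $\gamma$. Applying R1 conditionally on $W$, we obtain $(W,\zeta_1,\zeta_2)$ with the following properties, where $M_l=G^*(W,\zeta_l)G^*(W,\zeta_l)'$:

- $(W,M_1)$ has the law $\mathsf P'$;
- $\zeta_2$ is standard normal and independent of $W$;
- $E\|\zeta_1-\zeta_2\|^2=o(n^2)$.

The eigenvalues of $M_2$ have the same law as those of $M$, and this is true for $M_1$ up to $o(1)$ in total variation. Thus $\|M_l\|_{\rm op}=O_p(n)$ and $\mathrm{tr}\,M_l=(n-1)p+O_p(n)$. Consequently,
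$$\|M_1-M_2\|=o_p(n^{3/2}),\qquad\mathrm{tr}(M_1-M_2)=O_p(n).$$
Now conjugate $W$, $M_1$, and $M_2$ by one independent uniform permutation matrix. This changes neither the law of $(W,M_1)$ nor that of $(W,M_2)$. After this conjugation, Lemma 1 gives

$$Q'(M_1-M_2)Q=o_p(\sqrt p). \tag{9}$$

It remains to evaluate $Q'M_2Q$ given $W$. Lemma 1 with $D=W$ shows that $T=O_p(1)$, so $Q'WQ\to c_0I_k$ in probability. In (8), the matrix $Q'V\Gamma'\Gamma V'Q$ is conditionally Wishart with $n-1$ degrees of freedom and scale $Q'WQ$. Hence,
$$(Q'V\Gamma'\Gamma V'Q-pI_k)/\sqrt p-T$$
converges conditionally to $\sqrt{c_0}\,Z$.

Given also $\Gamma$, the matrix $Q'M_2Q$ is noncentral Wishart. Its deviation from its conditional mean, divided by $\sqrt p$, converges to $\{2\sigma^2(1-\sigma^2)+(1-\sigma^2)^2\}^{1/2}Z$. The two variance factors add up to
$$v=1-\sigma^4(1-c_0).$$
Together with (9), this shows that, for every bounded Lipschitz function $\psi$,

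$$E\big|E[\psi(S)\mid W]-\Psi(T)\big|\to0,\qquad\Psi(t)=E[\psi(\sigma^2t+\sqrt v\,Z)]. \tag{10}$$

Finally, we evaluate the likelihood ratio. Since $S\xrightarrow{d}Z$, applying (10) to characteristic functions gives $T\xrightarrow{d}\sqrt{1-c_0}\,Z$. By (5), weighting by $\Lambda$ shifts $\mathcal E$ by $Q\Delta^\pi$, so
$$d\mathsf P_\Delta/d\mathsf P_0=E[\Lambda\mid W].$$
Apply Lemma 2 and (10) with $\psi=\min\{\ell,K\}$. As $K\to\infty$, the corresponding $\Psi(t)$ converges locally uniformly to
$$E[\ell(\sigma^2t+\sqrt v\,Z)]=\exp\Big\{\tfrac12\mathrm{tr}(\Omega t)-\tfrac14(1-c_0)\,\mathrm{tr}\,\Omega^2\Big\}.$$
The auxiliary constant $\sigma$ has cancelled. Using the tightness of $T$ and Le Cam's first and third lemmas, we obtain the main theorem.

**Theorem 3** *Suppose that A1–A3 hold and $c_0\in(c_*,1)$, where $c_*$ depends only on the error law and satisfies* (6). *Then, under $\mathsf P_0$,*
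$$\log\frac{d\mathsf P_\Delta}{d\mathsf P_0}=\frac12\mathrm{tr}(\Omega T)-\frac{1-c_0}4\,\mathrm{tr}\,\Omega^2+o_p(1),\qquad T\xrightarrow{d}\sqrt{1-c_0}\,Z .$$
*The laws $\mathsf P_\Delta$ and $\mathsf P_0$ are mutually contiguous, and $T\xrightarrow{d}(1-c_0)\Omega+\sqrt{1-c_0}\,Z$ under $\mathsf P_\Delta$.*

The density $f$ does not appear in these limits. Thus $T$ is asymptotically sufficient for $W$, and the limit experiment is the same as under normality.

To apply the theorem, let $Q_j$ consist of the columns of $Q$ indexed by $j$. If $j$ is the full model, or if $X'X$ is diagonal, then

$$n\log\frac{|\hat\Sigma_j|}{|\hat\Sigma_\emptyset|}=n\log|I_{k_j}-Q_j'WQ_j|=nk_j\log\Big(1-\frac pn\Big)-\frac{\sqrt p}{1-p/n}\sum_{a\in j}T_{aa}+O_p(1). \tag{11}$$

Hence, the normal-theory likelihood ratio test of $\Theta=0$ asymptotically rejects for large $\mathrm{tr}\,T$. Its normal-theory critical value is asymptotically correct, because Theorem 3 also covers normal errors. The Neyman–Pearson lemma gives the following corollary.

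**Corollary 1** *Under the assumptions of Theorem 3, let $\Omega=\tau I_k$, which is automatic when $k=1$. Every invariant test of $\Theta=0$ with asymptotic size at most $\alpha$ has asymptotic power at most*
$$\Phi\big(\tau\sqrt{k(1-c_0)/2}-z_\alpha\big),$$
*even if it uses $f$. The normal-theory likelihood ratio test attains this bound.*

For $k=1$, this is the power that Bai and Saranadasa (1996) derived for Hotelling's test under normality. Theorem 1 shows that the bound fails for nonnormal $f$ and small $c_0$.

For variable selection, let $X'X$ be diagonal, and let $\mathcal J$ be a family of candidate models. For each $j\in\mathcal J$, let $\Delta^{(j)}$ have zero rows outside $j$ and satisfy A3 with $\Omega=\tau D_j$. Here $\tau>0$, and $D_j$ is the diagonal indicator matrix of $j$.

The average over $\mathcal J$ of the probability of selecting the true model is maximized, among invariant rules, by choosing the largest $d\mathsf P_{\Delta^{(j)}}/d\mathsf P_0$. By Theorem 3, this rule agrees, with probability tending to 1, with maximizing
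$$\sum_{a\in j}\{T_{aa}-(1-c_0)\tau/2\},$$
since there are no ties in the limit. By contiguity, this is also true under each $\mathsf P_{\Delta^{(j)}}$. Comparing with (11), we obtain the following corollary.

**Corollary 2** *In this setting, suppose that A1 and A2 hold and $c_0\in(c_*,1)$. Among all invariant selection rules, including those that use $f$, the asymptotic average probability of selecting the true model is maximized by minimizing $\mathrm{IC}_m$ with*
$$m(j)=k_j\Big\{-n\log\Big(1-\frac pn\Big)+\frac{\tau\sqrt p}2\Big\}.$$
*If $\mathcal J$ contains all $2^k$ subsets, the maximum is $\Phi\big(\tau\sqrt{(1-c_0)/8}\big)^k$.*

## 6. Numerical Illustration

The second bound in (6) shows that $c_*$ need not be close to 1. Let $\eta=\pm1$ with equal probabilities, so that $f$ is a two-component normal mixture. Mehler's formula gives
$$\chi(t)=(1-t^2)^{-1/2}\exp\Big(-\frac{t^2}{1-t^2}\Big)\cosh\Big(\frac t{1-t^2}\Big)-1 .$$
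Table 1 evaluates (6) directly; no simulation is involved.

**Table 1.** Upper Bounds on $c_*$ for Two-Component Normal Mixtures

| $\theta$ | $\theta_1$ | bound on $\chi(\theta_1)$ | bound on $c_*$ |
|---|---|---|---|
| 0.4 | 0.50 | 0.019 | 0.09 |
| 0.5 | 0.60 | 0.049 | 0.27 |
| 0.6 | 0.72 | 0.151 | 0.84 |

As $\theta\to1$, we have $\mathcal I(f)\to\infty$, and this explicit bound exceeds 1. Case I still gives $c_*<1$ for every $\theta<1$.

## 7. Conclusion and Discussion

Under A1–A3, we have shown that the cost of using the normal likelihood depends on the ratio of the dimension to the sample size. When the ratio is small, an invariant test for one explanatory variable can recover the independent components and exploit their density. When the ratio exceeds a constant $c_*<1$, no invariant procedure can benefit from that density. In this range, nonnormality affects neither the limiting behavior of the normal-theory procedures nor the best performance that any invariant procedure can achieve.

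We have not determined the smallest possible $c_*$, nor shown that there is a single transition between the two ranges. The normal convolution factor is essential to our proof, so the logistic and Laplace densities are not covered. Nor are errors with dependent components, such as the multivariate scale mixtures in the simulations of Yanagihara (2013). Finally, we expect that the last condition in A3 is needed for skewed errors, because the sample skewness carries information about the sum of the components.

## Appendix

### A. Proof of Lemma 1

By polarization, it suffices to treat a unit vector $q$ with $q'1_n=0$ and $s_4=\sum_iq_i^4=O(n^{-1})$. Put $x=\Pi q$. The sum $\sum_iD_{ii}x_i^2$ has mean $\mathrm{tr}(D)/n$ and variance at most $s_4\|D\|^2/(n-1)$.

With all sums taken over distinct indices, the off-diagonal part of $x'Dx$ has second moment
$$\frac{2(1-s_4)}{n(n-1)}\sum D_{ij}^2+\frac{4(2s_4-1)}{n(n-1)(n-2)}\sum D_{ij}D_{il}+\frac{3-6s_4}{n(n-1)(n-2)(n-3)}\sum D_{ij}D_{lm}.$$
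By the Cauchy–Schwarz inequality, the three sums are at most $\|D\|^2$, $n\|D\|^2$, and $n^2\|D\|^2$ in absolute value. This proves the lemma.

### B. Proof of Lemma 2

Put $c_{ab}=\Delta_a'\Delta_b/\sigma^2$. Integration over $G$ gives $E[\Lambda^2]=E\exp\sum_ac_{a\pi(a)}$. By assumption,
$$\max|c_{ab}|\to0,\qquad p^{-1}\sum_{a,b}c_{ab}\to0,\qquad p^{-1}\sum_{a,b}c_{ab}^2\to\mathrm{tr}\,\Omega^2/\sigma^4 .$$
These limits are unchanged if the $\Delta_a$ are centered. By the combinatorial central limit theorem (Hoeffding, 1951), $\sum_ac_{a\pi(a)}$ converges to $N(0,\mathrm{tr}\,\Omega^2/\sigma^4)$. By R7 and $e^x\le1+x+x^2$ for $|x|\le1$, the expectation $E\exp\{2\sum_ac_{a\pi(a)}\}$ is bounded. Hence,
$$E[\Lambda^2]\to\exp\{\mathrm{tr}\,\Omega^2/(2\sigma^4)\}=E[\ell(Z)^2].$$

Weighting by $\Lambda$ shifts $Q'G$ by $\Delta^\pi/\sigma$. Under the weighted law, $S$ therefore converges to $Z+\Omega/\sigma^2$, whose density with respect to the law of $Z$ is $\ell$. With $\ell_K=\min\{\ell,K\}$, it follows that $E[\Lambda\ell_K(S)]\to E[\ell(Z)\ell_K(Z)]$. Thus
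$$E[(\Lambda-\ell_K(S))^2]\to E[(\ell(Z)-\ell_K(Z))^2],$$
which tends to 0 as $K\to\infty$.

### C. Proof of Lemma 3

By R5(a), we may replace $u$ by the 1-Lipschitz function $\bar u(h)=E[u\mid h]$. Let $h^L$ be $h$ with its entries clipped at $\pm L$. Then $\|h-h^L\|^2\le2ME[\eta^6]/L^4$, both on $\mathcal M$ and in expectation. Taking $L$ large, it suffices to treat $\bar u(h^L)$.

Changing $tM$ coordinates changes $\bar u(h^L)$ by at most $2L\sqrt{tM}$. By R5(b), $\bar u(h^L)$ is within this distance of its median, except with probability $4e^{-t^2M}$. Its range has length at most $2L\sqrt M$, so its mean is within $4L\sqrt{tM}$ of the median for large $M$. Taking $t$ small proves the lemma.

### D. Proof of Lemma 4

The gradient of $-u^2$ at $x$ equals $\{\vartheta/(1-\vartheta)\}^{1/2}$ times the mean of the law with $\gamma$-density $e^{u(x)^2}\varphi(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,\cdot)$. This law has relative entropy at most $u(x)^2$. By R1, its mean has norm at most $\sqrt2\,u(x)$. Hence, $u$ is $\lambda$-Lipschitz.

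Since $E[e^{-u(\tilde g)^2}]\le e^{-s^2}$, Markov's inequality gives $P(u(\tilde g)<3s/4)\le e^{-7s^2/16}\le1/3$. Thus $E[u(\tilde g)]\ge s/2$, and (i) follows.

The expectation in (ii) equals
$$E[e^{-u(x)^2};\mathcal M]\le e^{-s^2/64}+P(u(x)<s/8,\ \mathcal M).$$
Lemma 3 bounds the last term.

### E. Proof of Lemma 5

For $\lambda>0$, put $R=\{I_n+FF'/(\lambda n)\}^{-1}$. It is positive definite and equals the identity on the range of $U$. Hence, $(UU')_{ii}\le R_{ii}\le1$.

Let $x_i'$ be row $i$ of $F$, and let $F_{(i)}$ consist of the other rows. Then
$$R_{ii}=\{1+x_i'(F_{(i)}'F_{(i)}+\lambda nI)^{-1}x_i\}^{-1}.$$
The quadratic form has conditional variance $O(n^{-1})$, and its conditional mean is $\mathrm{tr}(F'F+\lambda nI)^{-1}+O(n^{-1})$. This trace converges by the Marchenko–Pastur theorem for independent entries (Bai & Silverstein, 2010, chap. 3). Hence, the identically distributed $R_{ii}$ converge in $L^2$ to $\beta_\lambda=\lim n^{-1}\mathrm{tr}R$. By the same theorem, $\beta_\lambda\to\beta$ as $\lambda\to0$.

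Put $u(F)=\{\sum_i(R_{ii}-\beta_\lambda)^2\}^{1/2}$, so that $E[u]=o(\sqrt n)$. Since $\|F'R\|_{\rm op}\le\sqrt{\lambda n}/2$, differentiating $R$ shows that $u$ is $(\lambda n)^{-1/2}$-Lipschitz. By Lemma 3, $u\le\delta\sqrt n$ on $\mathcal M$, except with probability $e^{-\kappa n^2}$. In that case, $\sum_iR_{ii}^3\le n(\beta_\lambda^3+3\delta)$. For small $\lambda$ and $\delta$ and large $n$, this is at most $2N^3/n^2$.

### F. Proof of Lemma 6

If $x$ has density $L$ with respect to $\gamma$, then $(x,G_d)O$ has density $B\mapsto\int L(Be)\,de$, where $e$ is uniform on the unit sphere in $\mathbb R^{d+1}$. By R1 and Jensen's inequality,

$$w(x,d)^2\le2\log\int_{-1}^1\mathcal S(z)\,C_d(1-z^2)^{(d-2)/2}dz,\qquad\mathcal S(z)=E[L(g)L(zg+\sqrt{1-z^2}\,\tilde g)]. \tag{F.1}$$

Here $g$ and $\tilde g$ are independent standard normal vectors, and $C_d\sim\sqrt{d/(2\pi)}$ normalizes the density of the inner product of two independent copies of $e$.

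First, we prove (ii). Since $\xi_{\theta_1}$ is standardized, the Hermite expansion gives $\mathcal S(z)=(1+\sum_{l\ge3}a_l^2z^l)^n$ with $\sum a_l^2=\chi(\theta_1)$. Thus $\mathcal S(z)\le\exp\{n\chi(\theta_1)|z|^3\}$. From $-\log(1-z^2)\ge2z^2/(2-z^2)$, we obtain $|z|^3\le-0.55\log(1-z^2)$. The integrand in (F.1) is therefore at most $C_de^{-\kappa nz^2}$ for some $\kappa>0$. After the substitution $z=y/\sqrt d$, dominated convergence shows that the integral has upper limit at most 1.

Next, we prove (i). All estimates are uniform in $U\in\mathcal U$. Put $P=UU'$ and $\beta_n=N/n$, and write $\xi=\sqrt{\theta_1}\,h+\sqrt{1-\theta_1}\,g$. The constants $C$ and $C_1$ depend only on $\eta$.

*Normal approximation of $U'h$.* Given $\delta>0$, choose a standardized $\eta_0$ with $E[(\eta-\eta_0)^2]\le\delta^2$ whose density $f_0$ is supported on a compact interval and bounded below there. Its Stein kernel $\mathcal K_0(x)=\int_x^\infty yf_0(y)\,dy/f_0(x)$ is bounded and has mean 1. For a vector $h_0$ of copies of $\eta_0$, the vector $U'h_0$ has Stein kernel $E[U'\mathrm{diag}\{\mathcal K_0(h_{0i})\}U\mid U'h_0]$. Also, $\sum_iP_{ii}^2\le(N\sum_iP_{ii}^3)^{1/2}\le\sqrt2\beta_nN$. By R4,

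$$\mathcal W_2(U'h)\le\sqrt N\,\big[\delta+\{\sqrt2\,\beta_n\mathrm{Var}\,\mathcal K_0(\eta_0)\}^{1/2}\big]. \tag{F.2}$$

*Truncation.* Let $\nu>0$ be specified below. Let $L_1$ be the $\gamma$-density of $U'\xi$. The set $\mathcal B=\{L_1>e^{\nu N}\}$ has $\gamma(\mathcal B)\le e^{-\nu N}$. Apply Lemma 4 with $\varphi=1_{\mathcal B}$, $\vartheta=\theta_1$, $s^2=\nu N$, and $x=U'h$. By (F.2), we have $\lambda\mathcal W_1(x)\le s/4$ for large $n$ when $\beta$ is below some $\beta_0=\beta_0(\eta,\theta_1,\nu)$. Hence,
$$P(U'\xi\in\mathcal B)\le e^{-\kappa n}+P(\mathcal M^c)=O(n^{-1}).$$

With $\|\cdot\|_6$ the $\ell_6$ norm, let $\mathcal G$ be the event
$$U'\xi\notin\mathcal B,\qquad\big|\|U'\xi\|^2-N\big|\le n^{-1/8}N,\qquad\|\xi\|_6^6\le Cn,\qquad\|P\xi\|_6^6\le C\beta_n^3n .$$
We claim that $P(\mathcal G^c)=o(n^{-1/2})$. For the second and third conditions, this is Chebyshev's inequality, using $\mathrm{Var}\|U'\xi\|^2=O(N)$. For the fourth, Rosenthal's inequality bounds $E\|P\xi\|_6^6$ by a constant times $\sum_iP_{ii}^3\le2\beta_n^3n$. Moreover, $P(\max|\xi_i|>n^{1/8})=o(n^{-1/2})$ by A1. Conditionally on the complement of this event, apply R5(c) to $\|P\xi\|_6$ with deviation $n^{1/7}$. This proves the claim.

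Let $x$ now have the law of $U'\xi$ given $\mathcal G$. Couple $x$ and $U'\xi$ so that they agree on $\mathcal G$. Their expected distance is $O(\sqrt N\,P(\mathcal G^c)+N^{-1/2})=o(1)$, so it suffices to bound $w(x,d)$. The $\gamma$-density of $x$ is at most $2e^{\nu N}$. Hence, $\mathcal S(z)\le2e^{\nu N}$ for all $z$.

*Small inner products.* Let $|z|\le1/2$ and $b=z/(1-z^2)$. With $\tilde x$ an independent copy of $x$, Mehler's formula gives

$$\mathcal S(z)=(1-z^2)^{-N/2}E\exp\Big\{b\,x'\tilde x-\frac{z^2(\|x\|^2+\|\tilde x\|^2)}{2(1-z^2)}\Big\}. \tag{F.3}$$

Fix $\tilde x$, and put $v=U\tilde x$ and $y_i=b\xi_iv_i$. Then $\|v\|_6^6\le C\beta_n^3n$. By the Cauchy–Schwarz inequality,
$$\sum_i|y_i|^3\le C|b|^3\beta_n^{3/2}n\le C|b|^3N,$$
both on $\mathcal G$ and in expectation. We use $y\le\min(y,1)+|y|^3$ and $e^{\min(y,1)}\le1+y+y^2/2+|y|^3$. By the independence of the $\xi_i$,
$$E[e^{b\xi'v};\mathcal G]\le\exp\{b^2\|\tilde x\|^2/2+C|b|^3N\}.$$
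When this is substituted into (F.3), the leading terms in $z^2$ cancel. We obtain
$$\mathcal S(z)\le P(\mathcal G)^{-1}\exp\{N(3n^{-1/8}z^2+C_1|z|^3)\}.$$

Now take $z_0=\min\{1/2,\rho/(4C_1)\}$ and $\nu=\rho z_0^2/4$. For $|z|\le z_0$, we have $NC_1|z|^3\le dz^2/4$. By dominated convergence, this range contributes at most $1+o(1)$ to the integral in (F.1). The range $|z|>z_0$ contributes $O(\sqrt d\,\exp\{\nu N-dz_0^2/2\})=o(1)$. This proves (i).

### G. Proof of Lemma 7

Put $K_l(t)=\mathrm{KL}(B_{l,t})$ and $h_l=1/\{2(r+l)\}$. We first show that

$$K_l(t)-K_{l+1}(t)\le-h_lK_l'(t)\qquad(t>0). \tag{G.1}$$

Let $D=r+l$, and let $L$ be the $\gamma$-density of $B_{l,t}$. It is smooth, positive, and invariant under right multiplication by orthogonal matrices. The matrix $B_{l+1,t}$ has the law of $(B_{l,t},g)O$. Its density at $C$ is therefore $\int H_C(e)\,de$, where $H_C(e)=L(Ce^\perp)$. Here $e$ is uniform on the unit sphere in $\mathbb R^{D+1}$, and $e^\perp$ is any orthonormal basis of its orthogonal complement. By R3,
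$$K_l(t)-K_{l+1}(t)=\int\Big\{\int H_C\log H_C-\int H_C\,\log\int H_C\Big\}\gamma(dC)\le h_l\iint\frac{\|\nabla H_C\|^2}{H_C}\,de\,\gamma(dC).$$

For fixed $e$, the matrix $C_0=Ce^\perp$ and the vector $g=Ce$ are independent and standard normal under $\gamma$. Rotating $e$ toward the $a$th basis vector moves the $a$th column of $C_0$ with velocity $-g$. Thus $\|\nabla H_C(e)\|^2=\|g'\nabla L(C_0)\|^2$. Integrating over $g$, the right side becomes $h_l\int\|\nabla L\|^2/L\,d\gamma$. By R2, this proves (G.1).

Next, $\nabla\log L(B_{l,t})$ is the conditional expectation of $B_{l,t}-(1-e^{-2t})^{-1/2}\tilde G$ given $B_{l,t}$. Hence,

$$0\le-K_l'(t)\le\frac{N(r+l)}{e^{2t}-1}\le\frac N{4ah_l}\qquad(t\ge a). \tag{G.2}$$

Put $A_l(s)=\int_s^\infty K_l(t)\,dt$, which is finite by R2. For $s\ge a$, integrating (G.1) gives
$$A_l(s)-A_{l+1}(s)\le h_lK_l(s),$$
and (G.2) gives
$$A_l(s)-A_l(s+h_l)\ge h_lK_l(s)-Nh_l/(4a).$$
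Therefore $A_l(s+h_l)\le A_{l+1}(s)+Nh_l/(4a)$. Iterating, we obtain
$$A_0(t_d+a)\le A_d(a)+Nt_d/(4a).$$

By R2, $A_d(a)\le K_d(a)/2$. By the joint convexity of relative entropy, applied to an optimal coupling,
$$K_d(a)\le\frac{\mathcal W_2(B_{d,0})^2}{2(e^{2a}-1)}\le\frac{\mathcal W_2(B_{d,0})^2}{4a}.$$
Finally, $K_0$ is nonincreasing, so $aK_0(t_d+2a)\le A_0(t_d+a)$. Combining these bounds proves the lemma.

### H. Proof of Lemma 8

All estimates are uniform in $U\in\mathcal V$. For $0<t<1$, let $\Xi^{(t)}$ be an $n\times r$ matrix of independent copies of $\xi_t$, built from the same $\eta$-variables as $\Xi$. Apply Lemma 7 to $B=U'\Xi^{(\theta_1)}$.

In $B_{d,0}=(B,G_d)O$, replace the columns of $B$ by normal columns one at a time. At each step, the current column and $G_d$ may first be multiplied jointly by an independent Haar matrix, without changing the law. Each replacement therefore costs at most $w(U'\xi,d)$ in the first Wasserstein distance. Hence, $\mathcal W_1(B_{d,0})=o(n)$.

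The distance $D$ in an optimal coupling satisfies $E[D^4]=O(n^4)$. Thus $E[D^2]\le E[D]^{2/3}E[D^4]^{1/3}=o(n^2)$, and so $\mathcal W_2(B_{d,0})=o(n)$.

Choose $\theta_3$ with $\theta_2<\theta_3<\theta_1\lim r/(r+d)$, and put $t=\frac12\log(\theta_1/\theta_3)$. Since $e^{-2t_d}\to\lim r/(r+d)$, we have $t\ge t_d+2a$ for some fixed $a>0$ and all large $n$. The matrix $B_{0,t}$ has the law of $U'\Xi^{(\theta_3)}O$. Lemma 7 and R1 therefore give
$$\mathcal W_1(U'\Xi^{(\theta_3)}O)=o(n).$$

If $\int\varphi\,d\gamma=0$, there is nothing to prove. Otherwise, apply Lemma 4 with $\vartheta=\theta_2/\theta_3$ and $s^2=\nu n^2$. The function $u$ inherits the invariance of $\varphi$. By Lemma 4(i), for large $n$,
$$E[u(U'\Xi^{(\theta_3)})]=E[u(U'\Xi^{(\theta_3)}O)]\ge s/2-o(n)\ge s/4 .$$
Given the $\eta$-variables, $\sqrt\vartheta\,U'\Xi^{(\theta_3)}+\sqrt{1-\vartheta}\,\tilde G$ has the same law as $U'\Xi$. Lemma 4(ii) now completes the proof.
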